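# The flat limit of finitely smooth stationary kernels: limiting eigenvectors force regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat limits of kernel matrices are usually computed from an assumed expansion of the kernel at the origin. We ask which kernels have such a limit at all. Let $\kappa$ be any continuous, translation-invariant, positive definite kernel on $\mathbb R^d$ that is not $C^\infty$. We prove that if the eigenvectors of its kernel matrices converge in the flat limit for almost every node set of each size, then its spectral measure is regularly varying. The same conclusion follows from convergence of the interpolants. Conversely, under non-degeneracy conditions, regular variation gives the leading terms of all eigenvalues and the associated limiting eigenspaces.

These conditions always hold for radial kernels in dimension $d\ge2$, so that regular variation is then necessary and sufficient. For this class we also determine exactly when the interpolants converge on every node set, unisolvent or not. They do for all Matérn kernels, and they do not for the $C^6$ Wendland kernel.

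**Key words.** kernel matrices, flat limit, eigenvectors, matrix perturbations, regular variation, radial basis functions, polyharmonic splines

**MSC codes.** 15A18, 47A55, 47B34, 41A05, 26A12

## 1. Introduction

Kernel methods in approximation, statistics and machine learning lead to matrices
$$
K(\varepsilon)=\big[\kappa(\varepsilon(x-y))\big]_{x,y\in X},
$$
where $X\subset\mathbb R^d$ is a set of $n$ nodes and $\kappa$ is a positive definite function. In the *flat limit* $\varepsilon\to0$ the matrix tends to rank one, and its eigenvalues separate into groups of different orders.

Usevich and Barthelmé [17] determined the limiting eigenvalues and eigenvectors for $\kappa(x)=\psi(|x|)$ with $\psi$ analytic at $0$. If the first odd power in $\psi$ is $2r-1$, there are $r$ groups of eigenvectors described by orthogonal polynomials, and a last group described by the spline kernel $|x|^{2r-1}$. Analyticity guarantees, through Rellich's theorem, that the eigenvectors have limits. It excludes most Matérn kernels, and it is named in [17] as a limitation.

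One can replace analyticity by some other expansion, but this only enlarges the list of examples. It does not tell us whether every kernel of a given smoothness has a flat limit, or whether kernels without an expansion can have limits of a new kind.

The answers depend on the tail of the spectral measure $\mu$ of $\kappa$. For kernels that are not $C^\infty$, we show the following.

1. **Regular variation is necessary** (Theorem 5.1, the main result). If the eigenvectors of $K(\varepsilon)$, or the interpolants, converge for almost every node set of each large size, then $\mu$ is regularly varying. No isotropy, density or expansion is assumed.
2. **It is sufficient, under non-degeneracy conditions** (Theorem 4.1). The limit consists of polynomial groups followed by one spline group. This gives an equivalence for all radial kernels in dimension $d\ge2$, and for all kernels of non-integer smoothness whose spectral measure is not carried by an algebraic hypersurface (Corollary 5.2). In the radial case the last group comes from a polyharmonic spline, or from the identity matrix when the smoothness is zero. No other limit exists.
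3. **On non-unisolvent sets, interpolants need more** (Theorem 6.1). For radial kernels in dimension $d\geq 2$, we give a necessary and sufficient condition for pointwise convergence on every node set. Below smoothness $3$ it is regular variation alone. From smoothness $3$ on, certain ratios of spectral moments must also form an arithmetic progression, with a further tail condition at integer smoothness.

In particular, the smoothness of a kernel, and even its native space, does not decide whether a flat limit exists (Example 5.3).

**Relation to previous works.** The flat limit of interpolants was introduced in [6]. Its spectral side was developed in [13, 18, 2, 17, 4] and applied to regression in [1]. Sufficient conditions for finitely smooth interpolants to tend to polyharmonic splines are given in [15, 11]. Theorem 4.1 combines the diagonal scalings and Schur complements of [17] with Karamata's theorem. The link between spectral tails and behaviour at the origin is classical [16].

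The converse resembles the description of domains of attraction of stable laws [8]. It is also related to the fact that scaling limits of random fields are self-similar intrinsic random functions [12, 5, 7, 14]. Those results start from a rescaled object that converges. Convergence of eigenvectors supplies no normalisation and says nothing directly about eigenvalues, so most of our work goes into recovering this information.

For smooth kernels, divergence on collinear nodes and the special role of Gaussian and Bessel kernels were observed in [10, 9], and convergence for the Gaussian was proved in [13]. Section 6 takes the collinear test from [10, 9].

Section 2 fixes notation, and Section 3 extends the Asymptotic Spectral Equivalent of [17] to non-analytic families. Sections 4 and 5 treat sufficiency and necessity. Section 6 deals with non-unisolvent sets.

## 2. Kernel matrices and regular variation

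### 2.1. Notation and assumptions

Throughout,
$$
\kappa(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)
$$
for a symmetric probability measure $\mu$ on $\mathbb R^d$. We assume that $\kappa$ is *finitely smooth*, meaning that it is not $C^\infty$. Equivalently, its *smoothness*
$$
\nu_*=\sup\Big\{a\ge0:\int|\xi|^{2a}d\mu<\infty\Big\}
$$
is finite. The kernel is *radial* if $\mu$ is rotation invariant.

We identify $c\in\mathbb R^X$ with the measure $\sum_x c_x\delta_x$, and write
$$
c(f)=\sum_x c_xf(x),\qquad \hat c(\xi)=\sum_xc_xe^{i\xi\cdot x},\qquad c^{[j]}(\xi)=\frac1{j!}\sum_xc_x(\xi\cdot x)^j .
$$
Then
$$
c^{\mathsf T}K(\varepsilon)c=\int|\hat c(\varepsilon\xi)|^2d\mu(\xi).\tag{2.1}
$$
Let $\mathcal P_j$ be the polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. We write $c\perp\mathcal Q$ if $c$ annihilates the space $\mathcal Q$. If $c\perp\mathcal P_{j-1}$, then
$$
|\hat c(\xi)|\le C\min(1,|\xi|^j),\qquad \hat c(\xi)=i^jc^{[j]}(\xi)+O(|\xi|^{j+1}).\tag{2.2}
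$$
A set is *$\mathcal Q$-unisolvent* if no non-zero element of $\mathcal Q$ vanishes on it.

When $K(\varepsilon)$ is invertible, the *cardinal function* $u_x^\varepsilon$ is the combination of the functions $\kappa(\varepsilon(\cdot-x'))$, $x'\in X$, that equals $1$ at $x$ and $0$ at the other nodes. The *error functional*
$$
c_\varepsilon=\delta_y-\sum_{x\in X}u^\varepsilon_x(y)\delta_x\tag{2.3}
$$
minimises (2.1) over $\delta_y+\mathbb R^X$. We say that *the interpolants converge at $y$* if $K(\varepsilon)$ is invertible for small $\varepsilon$ and each $u_x^\varepsilon(y)$ has a finite limit.

### 2.2. Regular variation

Let $T(t)=\mu(|\xi|>t)$.

**Definition 2.1.** The measure $\mu$ is *regularly varying with index $\nu\ge0$* if $T(ut)/T(t)\to u^{-2\nu}$ as $t\to\infty$ for every $u>0$ and, when $\nu>0$, the law of $\xi/|\xi|$ given $|\xi|>t$ converges weakly to a probability measure $\sigma$ on the sphere.

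In that case $\nu=\nu_*$. For $\nu>0$, the image of $\mu/T(1/\varepsilon)$ under $\xi\mapsto\varepsilon\xi$ converges weakly, outside each ball around $0$, to the measure
$$
d\Lambda_\nu=2\nu\,u^{-2\nu-1}du\,d\sigma(\theta),\qquad \xi=u\theta .
$$
We use Karamata's theorem [3, Sections 1.5–1.6], [8, Section VIII.9] in the following form:
$$
\int_{|\xi|\le t}|\xi|^{2a}d\mu=\Big(\frac{\nu}{a-\nu}+o(1)\Big)t^{2a}T(t)\qquad(a>\nu),\tag{2.4}
$$
$$
\int_{|\xi|>t}|\xi|^{2a}d\mu=\Big(\frac{\nu}{\nu-a}+o(1)\Big)t^{2a}T(t)\qquad(0\le a<\nu),\tag{2.5}
$$
$$
M(t):=\int_{|\xi|\le t}|\xi|^{2\nu}d\mu\ \text{ is slowly varying, and }\ t^{2\nu}T(t)=o(M(t)).\tag{2.6}
$$

**Example 2.2.** The Matérn kernel with parameter $\nu>0$ has spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. Its spectral measure is regularly varying with index $\nu$. Now multiply this density by $2+\sin\log(1+|\xi|^2)$ and renormalise. The native space is unchanged. However, $t^{2\nu}T(t)$ is asymptotic to a non-constant periodic function of $\log t$, so regular variation is lost.

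## 3. The Asymptotic Spectral Equivalent without analyticity

The Asymptotic Spectral Equivalent (ASE) is defined in [17] through the analytic eigenvalue decomposition, and is shown there to be invariant under congruences close to the identity. We take this invariance as the definition.

**Definition 3.1.** Let $S_0,S_1,\dots$ be finitely many positive semidefinite matrices whose ranges are mutually orthogonal and span $\mathbb R^n$. Let $a_j(\varepsilon)>0$ satisfy $a_{j+1}/a_j\to0$. The family $K(\varepsilon)$ has *ASE* $A(\varepsilon)=\sum_ja_j(\varepsilon)S_j$ if $K=BAB^{\mathsf T}$ with $B(\varepsilon)\to I$.

As in [17], we probe the spectrum with regularised inverses. We use them in the form $R(K,z)=z(K+zI)^{-1}$, $z>0$.

**Lemma 3.2.** *If $K$ has ASE $A$, the ratios of corresponding eigenvalues of $K$ and $A$ tend to $1$, and*
$$
\sup_{z>0}\|R(K,z)-R(A,z)\|\to0 .
$$
*For each positive eigenvalue $\lambda$ of $S_j$, the spectral projector of $K$ for the eigenvalues asymptotic to $a_j\lambda$ tends to the corresponding projector of $S_j$.*

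*Proof.* The first claim follows from the min-max principle. Next,
$$
R(K,z)=B^{-\mathsf T}z\big(A+zB^{-1}B^{-\mathsf T}\big)^{-1}B^{-1},
$$
and the matrix in brackets lies between $(1\pm o(1))(A+zI)$, uniformly in $z$. This proves the second claim. Finally, $R(A,a_j)$ tends to a matrix whose eigenspace for $1/(1+\lambda)$ is the eigenspace of $S_j$ for $\lambda$. ∎

The converse theorem needs much less than an ASE.

**Definition 3.3.** The family $K(\varepsilon)$ is *asymptotically commutative* if the commutator of $R(K(\varepsilon),z)$ and $R(K(\varepsilon'),z')$ tends to $0$ as $\varepsilon,\varepsilon'\to0$, uniformly in $z,z'>0$.

A family with an ASE has this property, by Lemma 3.2. So does any family with an orthonormal eigenbasis that converges as $\varepsilon\to0$, however its eigenvalues behave.

## 4. Regularly varying kernels

### 4.1. The ASE

Let $\mu$ be regularly varying with index $\nu$, and put $p=\lfloor\nu\rfloor$. We make two non-degeneracy assumptions.

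- **(A1)** No non-zero element of $\mathcal P_p$ vanishes on $\operatorname{supp}\mu$.
- **(A2)** If $\nu$ is a positive integer, no non-zero homogeneous polynomial of degree $\nu$ vanishes on $\operatorname{supp}\sigma$. If $\nu=0$, the kernel is radial and $d\ge2$.

Call $X$ *admissible* if $\nu=0$, or if the numbers $\theta\cdot x$, $x\in X$, are distinct for some $\theta\in\operatorname{supp}\sigma$. Almost every node set is admissible. For radial kernels with $d\ge2$, and also for $d=1$ and $\nu>0$, both assumptions hold and every node set is admissible.

Let $N_j=\{c\in\mathbb R^X:c\perp\mathcal P_{j-1}\}$. Put $E_j=N_j\ominus N_{j+1}$ for $j\le p$ and $E_{p+1}=N_{p+1}$. For $j\le p$, these are the spaces of discrete orthogonal polynomials on $X$, and $c\mapsto c^{[j]}$ is injective on $E_j$.

**Theorem 4.1.** *Let $\mu$ be regularly varying, assume (A1) and (A2), and let $X$ be admissible. Then $K(\varepsilon)$ has ASE $\sum_{j=0}^{p+1}a_jS_j$, where $S_j$ has range $E_j$ and is given on $c\in E_j$ as follows.*

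1. *If $j\le p$ and $\int|\xi|^{2j}d\mu<\infty$, then $a_j=\varepsilon^{2j}$, and $c^{\mathsf T}S_jc$ is the squared distance in $L^2(\mu)$ from $c^{[j]}$ to the span of $\{e^{[l]}:e\in E_l,\ l<j\}$.*
2. *If $j=p=\nu$ and this moment is infinite, then $a_p=\varepsilon^{2p}M(1/\varepsilon)$ and $c^{\mathsf T}S_pc=\int|c^{[p]}|^2d\sigma$.*
3. *Finally, $a_{p+1}=T(1/\varepsilon)$. The form $c^{\mathsf T}S_{p+1}c$ equals $\int|\hat c|^2d\Lambda_\nu$ if $\nu>0$, and $|c|^2$ if $\nu=0$.*

*If $X$ is $\mathcal P_p$-unisolvent, $y\notin X$ and $X\cup\{y\}$ is admissible, then the interpolants converge at $y$. The limit of (2.3) minimises the form in item 3 among the elements of $\delta_y+\mathbb R^X$ that annihilate $\mathcal P_p$.*

The last statement describes spline interpolation, or intrinsic kriging [12], with polynomial part $\mathcal P_p$.

**Example 4.2.** For a radial kernel with $\nu>0$, $S_{p+1}$ is a multiple of the compression to $N_{p+1}$ of $[\,|x-y|^{2\nu}]$, with an extra factor $\log|x-y|$ when $\nu$ is an integer (see (6.1)). For a tensor product of identical univariate Matérn kernels with $\nu\notin\mathbb N$, the measure $\sigma$ sits on the coordinate axes. The last group then comes from the additive kernel $\sum_l|x_l-y_l|^{2\nu}$.

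An ASE identifies individual eigenvectors only when the leading coefficients are distinct. For radial kernels this is the typical case.

**Proposition 4.3.** *Let $\kappa$ be radial, $d\ge2$, and let $\mu$ be regularly varying with index $\nu>0$. For almost every $X$, the positive eigenvalues of each $S_j$ are simple. Hence the eigenvectors of $K(\varepsilon)$ converge, up to sign.*

The proof is in the appendix.

### 4.2. Proof of Theorem 4.1

For $c\in E_j$ put $F_\varepsilon=a_j^{-1/2}\hat c(\varepsilon\,\cdot)\in L^2(\mu)$. We compute the limit of the Gram matrix of these functions.

In case 1, $F_\varepsilon\to i^jc^{[j]}$ in $L^2(\mu)$, by (2.2) and dominated convergence.

In case 2, fix $\eta>0$. By (2.6), the region $|\varepsilon\xi|>\eta$ contributes $o(1)$ to $\|F_\varepsilon\|^2$. On its complement, $\hat c(\varepsilon\xi)=i^pc^{[p]}(\varepsilon\xi)+O(\eta|\varepsilon\xi|^p)$. For continuous $h$ on the sphere we have $\int_{|\xi|>t}h(\xi/|\xi|)d\mu=(\int h\,d\sigma+o(1))T(t)$. Since $M(t)\to\infty$, integration by parts gives
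$$
\int_{|\xi|\le t}|\xi|^{2p}h(\xi/|\xi|)\,d\mu=\Big(\int h\,d\sigma+o(1)\Big)M(t).
$$
Take $t=\eta/\varepsilon$, use slow variation, and let $\eta\to0$. This gives $\|F_\varepsilon\|^2\to\int|c^{[p]}|^2d\sigma$.

In case 3, by (2.2) and (2.4), the region $|\varepsilon\xi|\le\eta$ contributes at most $C\eta^{2p+2-2\nu}+o(1)$. For $\nu>0$ it follows that $\|F_\varepsilon\|^2\to\int|\hat c|^2d\Lambda_\nu$. This is positive for $c\ne0$: by admissibility, $\hat c$ cannot vanish on the ray through $\theta$. For $\nu=0$, each shell $\eta<|\varepsilon\xi|\le1/\eta$ has mass $o(T(1/\varepsilon))$. The mean of $|\hat c|^2$ over large spheres tends to $|c|^2$ because $d\ge2$, so $\|F_\varepsilon\|^2\to|c|^2$.

In cases 2 and 3 the functions $F_\varepsilon$ are bounded in norm and tend to $0$ pointwise, hence weakly. They are therefore asymptotically orthogonal to those of case 1. Splitting at $|\varepsilon\xi|=\eta$ shows that cases 2 and 3 are asymptotically orthogonal to each other as well.

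Thus, in the decomposition $\mathbb R^X=\bigoplus E_j$,
$$
K(\varepsilon)=\Delta\,(H+o(1))\,\Delta,\qquad \Delta=\operatorname{diag}\big(a_j^{1/2}I_{E_j}\big).\tag{4.1}
$$
The matrix $H$ is block diagonal with respect to the three cases, and it is positive definite by (A1), (A2) and admissibility. Also $a_{j+1}/a_j\to0$, by (2.6) and because $t^{2j}T(t)\to0$ whenever the moment of order $2j$ is finite.

Factor $H+o(1)=L_\varepsilon S_\varepsilon L_\varepsilon^{\mathsf T}$, with $L_\varepsilon$ unit block lower triangular and $S_\varepsilon$ block diagonal. Then $\Delta L_\varepsilon\Delta^{-1}\to I$. Moreover $S_\varepsilon\to S$, whose blocks are the successive Schur complements of $H$, that is, the $S_j$. Definition 3.1 holds with $B=\Delta L_\varepsilon\Delta^{-1}S_\varepsilon^{1/2}S^{-1/2}$.

For the interpolants, apply (4.1) on $X\cup\{y\}$. By unisolvence, some element of $\delta_y+\mathbb R^X$ lies in $E_{p+1}$. Hence $c_\varepsilon^{\mathsf T}Kc_\varepsilon=O(a_{p+1})$, and $a_{p+1}^{-1/2}\Delta c_\varepsilon$ is bounded. So $c_\varepsilon$ is bounded and its limit points $c$ lie in $E_{p+1}$. Along the corresponding sequence, the block structure of $H$ gives
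$$
\liminf c_\varepsilon^{\mathsf T}Kc_\varepsilon/a_{p+1}\ge c^{\mathsf T}S_{p+1}c .
$$
Comparing with any fixed competitor in $E_{p+1}$ shows that $c$ is the minimiser in the statement, which is unique. ∎

## 5. Regular variation is necessary

### 5.1. The main theorem

**Theorem 5.1.** *Let $\kappa$ be any finitely smooth kernel as in Section 2.1, in any dimension $d\geq1$. Suppose that one of the following holds.*

1. *For all large $n$ and almost every $X\in(\mathbb R^d)^n$, the family $K(\varepsilon)$ is asymptotically commutative. This is so, in particular, if its eigenvectors converge.*
2. *For all large $n$ and almost every $X\in(\mathbb R^d)^n$, the interpolants converge at almost every point.*

*Then $\mu$ is regularly varying.*

Together with Theorem 4.1 and Proposition 4.3, this gives the following.

**Corollary 5.2.** *Let $\kappa$ be finitely smooth, and assume one of the following:*

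- *(i) $\kappa$ is radial and $d\ge2$;*
- *(ii) $d=1$ and $\nu_*>0$;*
- *(iii) $\nu_*$ is not an integer, and no non-zero polynomial vanishes on $\operatorname{supp}\mu$.*

*Then regular variation of $\mu$, existence of an ASE for almost every node set of each size, and conditions 1 and 2 of Theorem 5.1 are all equivalent. In cases (i) and (ii) the ASE then exists for every node set. In case (i) with $\nu_*>0$, these properties are also equivalent to convergence of the eigenvectors, up to sign, for almost every node set of each size.*

**Example 5.3** (Example 2.2, continued). For the modified Matérn kernel, the eigenvectors fail to converge on a set of configurations of positive measure, for infinitely many $n$. So do the interpolants. Yet the kernel matrices lie between two fixed multiples of the Matérn matrices, for all $X$ and $\varepsilon$.

The proof occupies the rest of this section. We first reduce it to a uniqueness statement about subsequential limits of the rescaled spectral measure. We then show that a limiting cardinal function determines such a limit up to a factor. Finally, we recover cardinal functions from eigenvectors by letting nodes cluster.

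### 5.2. Tail limits

Fix an integer $s$ with $\int|\xi|^{2s-2}d\mu=\infty$, and put
$$
m(\xi)=\min(1,|\xi|^{2s}),\qquad \omega(\varepsilon)=\int m(\varepsilon\xi)\,d\mu .
$$
Let $D_t$ denote the image of a measure under $\xi\mapsto t\xi$, and let $\mu_\varepsilon=D_\varepsilon\mu/\omega(\varepsilon)$. Then $\int m\,d\mu_\varepsilon=1$, and $\mu_\varepsilon$ is the spectral measure of $\kappa_\varepsilon=\kappa(\varepsilon\,\cdot)/\omega(\varepsilon)$.

A *tail limit* is a vague limit on $\mathbb R^d\setminus\{0\}$ of $\mu_{\varepsilon_k}$, for some sequence $\varepsilon_k\to0$. The ratio $\omega(t\varepsilon)/\omega(\varepsilon)$ lies between $1$ and $t^{2s}$. Hence, if $\Lambda$ is a tail limit, so is a positive multiple of $D_t\Lambda$.

**Lemma 5.4.** *If any two non-zero tail limits are proportional, then $\mu$ is regularly varying.*

*Proof.* Suppose there is a non-zero tail limit, and let $\Lambda$ be its multiple with $\int m\,d\Lambda=1$. Then $D_t\Lambda$ is a multiple of $\Lambda$. The factor is continuous and multiplicative in $t$, so it equals $t^{2\nu}$ for some $\nu$. Integrability of $m$ forces $0<\nu<s$. If there is no non-zero tail limit, omit the terms involving $\Lambda$ and $\nu$ below.

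Every sequence $\varepsilon_k\to0$ has a subsequence along which the probability measures $m\mu_{\varepsilon_k}$ converge on $\mathbb R^d\cup\{\infty\}$. The limit has the form $\alpha_0\delta_0+\alpha_1m\Lambda+\alpha_2\delta_\infty$. Integrating $m(t\xi)/m(\xi)$, which extends continuously to $0$ and $\infty$, gives
$$
\omega(t\varepsilon_k)/\omega(\varepsilon_k)\to f(t)=\alpha_0t^{2s}+\alpha_1t^{2\nu}+\alpha_2 .
$$
The convergence is locally uniform, by monotonicity. Put $g(\varepsilon)=\omega(2\varepsilon)/\omega(\varepsilon)$, a bounded continuous function. Then $g(t\varepsilon_k)\to f(2t)/f(t)$. Unless only one $\alpha_i$ is non-zero, $\log f$ is strictly convex in $\log t$, and this limit is strictly increasing.

We claim that $g$ converges as $\varepsilon\to0$. Otherwise, choose $v<v'$ strictly between its lower and upper limits, with $v\notin\{1,4^\nu,4^s\}$. There are $\varepsilon_k'<\varepsilon_k\to0$ with
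$$
g(\varepsilon_k)=v,\qquad g(\varepsilon_k')=v',\qquad g\ge v\ \text{ on }[\varepsilon_k',\varepsilon_k].
$$
Along a subsequence, $g(t\varepsilon_k)$ converges to a function equal to $v$ at $t=1$. By the choice of $v$, this function is strictly increasing. Locally uniform convergence keeps $\varepsilon_k'/\varepsilon_k$ away from $1$. So the limit is at least $v$ at some $t<1$, a contradiction.

Hence exactly one $\alpha_i$ is non-zero, and it is the same one for all sequences. If $\alpha_0=1$, then $g\to4^s$, so $T(t)\le\omega(1/t)=O(t^{1-2s})$. This contradicts the choice of $s$. If $\alpha_1=1$, then $\mu_\varepsilon\to\Lambda$ weakly outside each ball around $0$, which is regular variation with index $\nu$. If $\alpha_2=1$, then $T(u/\varepsilon)/\omega(\varepsilon)\to1$ for all $u>0$, which is regular variation with index $0$. ∎

We need two further tools. Let $c$ be finitely supported. We call $f$ a *potential of $(c,\Lambda)$* if
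$$
f(y)=\lim_k\int\hat c_k(\xi)e^{-i\xi\cdot y}d\mu_k(\xi)\quad\text{for almost every }y,
$$
where:

- $c_k\to c$ on a fixed finite support;
- the finite measures $\mu_k$ tend vaguely to $\Lambda$ on $\mathbb R^d\setminus\{0\}$;
- the integrals $\int(m+|\hat c_k|^2)\,d\mu_k$ are bounded.

**Lemma 5.5.** *Let $f$ and $f'$ be potentials of $(c,\Lambda)$ and $(c',\Lambda')$. If $f-\alpha f'\in\mathcal P_{s-1}$ for a constant $\alpha$, then $\hat c\Lambda=\alpha\,\hat c'\Lambda'$.*

*Proof.* Let $e\perp\mathcal P_{s-1}$ be finitely supported. Then $|\hat e|^2\le Cm$, so the measures $\hat c_k\overline{\hat e}\,\mu_k$ have bounded total variation, by Cauchy–Schwarz. Their Fourier transforms converge boundedly almost everywhere to $y\mapsto e(f(y+\cdot))$. The measures therefore converge as tempered distributions. The limit is determined by this function, and it equals $\hat c\,\overline{\hat e}\,\Lambda$ away from $0$. Hence $\hat c\,\overline{\hat e}\,\Lambda=\alpha\,\hat c'\,\overline{\hat e}\,\Lambda'$. For each $\xi\ne0$, some finite difference $e$ of order $s$ has $\hat e(\xi)\ne0$. ∎

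**Lemma 5.6.** *Let $\Lambda,\Lambda'$ be tail limits. Almost every node set $Y$ of a given size has the following property: for each non-zero $c\in\mathbb R^Y$ and almost every $t>0$, the zero set of $\hat c$ is null for $D_t(\Lambda+\Lambda')$.*

*Proof.* By Fubini's theorem, for almost every $Y$ the numbers $\xi\cdot y$, $y\in Y$, are distinct for $(\Lambda+\Lambda')$-almost every $\xi$. For such $\xi$, the function $t\mapsto\hat c(t\xi)$ has isolated zeros. Apply Fubini's theorem again. ∎

### 5.3. Proof of Theorem 5.1 for interpolants

Let $\Lambda,\Lambda'$ be non-zero tail limits. For large $n$, almost every $Y=X\cup\{y\}$ has the property in Lemma 5.6 and satisfies the following:

- $X$ is $\mathcal P_{s-1}$-unisolvent;
- the error functional $c_\varepsilon$ in (2.3) has a limit $c$, which is non-zero since $c_y=1$;
- the cardinal function $v_\varepsilon$ of $y$ in $Y$ converges almost everywhere to a function $v$.

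Fix such a $Y$. After replacing $\Lambda$ and $\Lambda'$ by the tail limits proportional to $D_t\Lambda$ and $D_t\Lambda'$, we may assume that $\hat c\ne0$ almost everywhere for both.

Put $\pi_\varepsilon=\int|\hat c_\varepsilon|^2d\mu_\varepsilon$. The equations defining the cardinal functions give
$$
\pi_\varepsilon v_\varepsilon(x)=\int\hat c_\varepsilon(\xi)e^{-i\xi\cdot x}d\mu_\varepsilon(\xi).
$$
Some element of $\delta_y+\mathbb R^X$ annihilates $\mathcal P_{s-1}$, so $\pi_\varepsilon$ is bounded by minimality. Along the sequence defining $\Lambda$, we have $\liminf\pi_\varepsilon\ge\int|\hat c|^2d\Lambda>0$. Thus a positive multiple of $v$ is a potential of $(c,\Lambda)$, and likewise for $(c,\Lambda')$. By Lemma 5.5, $\Lambda$ and $\Lambda'$ are proportional. Lemma 5.4 concludes. ∎

### 5.4. Proof of Theorem 5.1 for eigenvectors

Assume condition 1. The first step splits the kernel, along a subsequence, into a divergent polynomial part, a convergent part and a high-frequency part. The last of these need not converge pointwise.

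**Lemma 5.7.** *Let $\Lambda$ be a tail limit. There are a sequence $\varepsilon_k$ defining $\Lambda$, a space $\mathcal Q\subset\mathcal P_{s-1}$ with basis $(p_j)$, and a continuous positive semidefinite kernel $G$ such that*
$$
\kappa_{\varepsilon_k}(x-y)=\sum_j\beta_{kj}^2\,p_{kj}(x)p_{kj}(y)+G_k(x,y)+\kappa_k^\infty(x-y).\tag{5.1}
$$
*Here $\beta_{kj}\to\infty$, the $G_k$ are positive semidefinite, and $p_{kj}\to p_j$ and $G_k\to G$ locally uniformly. The spectral measure of $\kappa_k^\infty$ is the restriction of $\mu_{\varepsilon_k}$ to $|\xi|>r_k$, where $r_k\to\infty$.*

*Proof.* Pass to a subsequence along which $m\mu_{\varepsilon_k}$ converges vaguely on $\mathbb R^d$. Let $\mu_k^0$ be the restriction of $\mu_{\varepsilon_k}$ to $|\xi|\le r_k$, where $r_k\to\infty$ so slowly that the measures $m\mu_k^0$ are tight. We work in the real span of the vectors $\Phi_k(x)=e^{i\xi\cdot x}\in L^2(\mu_k^0)$.

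Take a minimal $\mathcal P_{s-1}$-unisolvent set, with Lagrange basis $(\ell_z)$, and write
$$
\Phi_k(x)=\sum_z\ell_z(x)\Phi_k(z)+\Psi_k(x).
$$
The function $\Psi_k(x)$ is the transform of $\delta_x-\sum_z\ell_z(x)\delta_z$, which annihilates $\mathcal P_{s-1}$. After division by $m^{1/2}$, it is bounded for $x$ in a compact set, and continuous in $x$ uniformly for bounded $\xi$. By tightness, the maps $\Psi_k$ are locally bounded and equicontinuous.

By the singular value decomposition, the sum over $z$ equals $\sum_j\beta_{kj}\tilde p_{kj}(x)e_{kj}$. Here the $e_{kj}$ are orthonormal, and the $\tilde p_{kj}$ are orthonormal for a fixed inner product on $\mathcal P_{s-1}$. Along a subsequence, $\tilde p_{kj}\to p_j$ and $\beta_{kj}$ converges in $[0,\infty]$.

Keep the indices with $\beta_{kj}\to\infty$, and put $p_{kj}=\langle\Phi_k,e_{kj}\rangle/\beta_{kj}$. Let $G_k$ be the Gram kernel of the component of $\Phi_k$ orthogonal to these $e_{kj}$. That component is locally bounded and equicontinuous, so the Arzelà–Ascoli theorem gives the limit $G$. ∎

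We call $(G,\mathcal Q)$ a *model* of $\Lambda$, and write $Gc=\sum_xc_xG(x,\cdot)$. Models have two properties that we use repeatedly.

- **(M1)** If $c\perp\mathcal Q$, then $Gc$ is a potential of $(c,\Lambda)$, and $c(Gc)\ge\int|\hat c|^2d\Lambda$.
- **(M2)** Up to a positive factor, $G(t\,\cdot,t\,\cdot)$ and $\mathcal Q_t=\{q(t\,\cdot):q\in\mathcal Q\}$ form a model of the tail limit proportional to $D_t\Lambda$.

For (M1), correct $c$ on a $\mathcal Q$-unisolvent set to obtain $c_k\to c$ annihilating every $p_{kj}$. Then $\int\hat c_ke^{-i\xi\cdot y}d\mu_k^0=G_kc_k(y)$ and $\int|\hat c_k|^2d\mu_k^0=c_k(G_kc_k)$. For (M2), use a subsequence of $t\varepsilon_k$.

Let $w$ be a finitely supported positive measure with $\mathcal Q$-unisolvent support. For continuous $f$, define $R_wf$ as the continuous function $h$ such that
$$
f-h-\int G(\cdot,y)h(y)\,dw(y)\in\mathcal Q,\qquad \int hq\,dw=0\quad(q\in\mathcal Q).\tag{5.2}
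$$
Pairing with $h$ gives $\|h\|_{L^2(w)}\le\|f\|_{L^2(w)}$. This gives uniqueness, and hence existence, since (5.2) reduces to a square linear system.

If $w_N\to w$ weakly, with supports in a fixed ball, then $R_{w_N}f\to R_wf$ locally uniformly. Indeed, the integral terms in (5.2) are locally bounded and equicontinuous, the polynomial terms are bounded by unisolvence, and every limit point solves (5.2).

**Lemma 5.8.** *Let $(G,\mathcal Q)$ and $(G',\mathcal Q')$ be models. If $w$ has integer weights and its support is unisolvent for both $\mathcal Q$ and $\mathcal Q'$, then $R_w$ and $R_w'$ commute on $L^2(w)$.*

*Proof.* Replace each atom $x$ of $w$ by $Nw_x$ independent uniform points in the ball of radius $1/N$ around $x$. Let $w_N$ give mass $1/N$ to each of these points. Then $w_N\to w$ uniformly over all realisations. Norms below are those of $L^2(w_N)$, and $|w|$ is the total mass.

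Let $A_k=A_k^0+A_k^\infty$ be the integral operator on $L^2(w_N)$ with kernel (5.1), where $A_k^\infty$ corresponds to the last term. Put $R_k=(I+A_k)^{-1}$ and $R_k^0=(I+A_k^0)^{-1}$. Then $R_k=R(K(\varepsilon_k),N\omega(\varepsilon_k))$ on the random node set. By hypothesis, for fixed large $N$,
$$
R_kR_k'-R_k'R_k\to0\quad\text{almost surely as }k\to\infty.\tag{5.3}
$$

Fix a continuous $f$, and put $h_k=R_k^0f$. The vectors $h_k$ and the numbers $\beta_{kj}\langle p_{kj},h_k\rangle$ are bounded. Subtracting from $f$ both $h_k$ and its image under the operator with kernel $G_k$ leaves an element of the span of the $p_{kj}$. So every limit point of $h_k$ solves (5.2) on the support of $w_N$. That is, $R_k^0f\to R_{w_N}f$.

It remains to remove $A_k^\infty$. Since $|\kappa_k^\infty|\le1$ for large $k$, we have $0\le A_k^\infty\le|w|I$. Let $h=R_wf$. In the double sum $\langle h,A_k^\infty h\rangle$, each off-diagonal term has expectation tending to $0$ as $k\to\infty$, by the Riemann–Lebesgue lemma. The diagonal terms add up to $O(1/N)$. Therefore
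$$
\limsup_k\mathbb E\|A_k^\infty h\|^2\le|w|\limsup_k\mathbb E\langle h,A_k^\infty h\rangle=O(1/N).
$$
From $R_k-R_k^0=-R_kA_k^\infty R_k^0$ we get
$$
\|R_kf-h\|\le\|A_k^\infty h\|+(1+|w|)\,\|R_k^0f-h\|.
$$
Hence $\lim_N\limsup_k\mathbb E\|R_kf-R_wf\|=0$ for every continuous $f$, and likewise for the second model. The operators $R_k$ and $R_k'$ are contractions, so the same holds for their products. With (5.3) and dominated convergence, this gives $R_wR_w'f=R_w'R_wf$ in $L^2(w)$. ∎

We now make some of the weights large, which amounts to taking a Schur complement. Let $Z$ be a finite $\mathcal Q$-unisolvent set. For $x\in\mathbb R^d$, let $c^x$ minimise $c(Gc)$ over the $c\in\delta_x+\mathbb R^Z$ with $c\perp\mathcal Q$. By minimality, $Gc^x$ agrees on $Z$ with an element of $\mathcal Q$. Subtracting this element gives a function
$$
G_Z(x,\cdot)\in Gc^x+\mathcal Q
$$
that vanishes on $Z$. It satisfies $G_Z(x,y)=c^y(Gc^x)$, so $G_Z$ is positive semidefinite.

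**Lemma 5.9.** *If $Z$ is unisolvent for both $\mathcal Q$ and $\mathcal Q'$, then for all $x,y$,*
$$
G_Z(x,x)\,G_Z'(x,y)=G_Z'(x,x)\,G_Z(x,y).\tag{5.4}
$$

*Proof.* We may assume that $x$ and $y$ are distinct and outside $Z$. Let $w$ have weight $L$ on each point of $Z$, and weights $W=\operatorname{diag}(w_x,w_y)$ at $x,y$. Write $C$ and $C'$ for the $2\times2$ matrices of $G_Z$ and $G_Z'$ on $\{x,y\}$.

Let $f$ vanish on $Z$. Solve $(W^{-1}+C)\alpha=f|_{\{x,y\}}$, put $c=\alpha_xc^x+\alpha_yc^y$, and let $h$ be the density of $c$ with respect to $w$. Then (5.2) shows that $h=R_w(f+h1_Z)$ in $L^2(w)$. Moreover $\|h1_Z\|_{L^2(w)}=O(L^{-1/2})$.

Thus, up to $O(L^{-1/2})$, the operator $R_w$ preserves the functions vanishing on $Z$ and acts on them as $(I+CW)^{-1}$. Letting $L\to\infty$ in Lemma 5.8 gives $CWC'=C'WC$ for all positive integers $w_x,w_y$. The coefficient of $w_x$ in the $(x,y)$ entry is (5.4). ∎

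*End of the proof of Theorem 5.1.* We first show that a non-zero tail limit $\Lambda$ has infinite support. Suppose not. Take a model $(G,\mathcal Q)$ and an atom $\xi_0$ of $\Lambda$, and let $Z$ be a minimal $\mathcal Q$-unisolvent set. Since $e^{i\xi_0\cdot x}$ is not a polynomial, we can choose $x$ so that $c=c^x$ has $\hat c(\xi_0)\ne0$.

Take the dilated model (M2), with $t\ne1$ close to $1$, as the second model. By continuity, $Z$ is $\mathcal Q_t$-unisolvent and the corresponding functional $c'$ has $\hat c'(t\xi_0)\ne0$. By (M1), both diagonal factors in (5.4) are positive. Lemma 5.5 then makes the non-zero measures $\hat c\Lambda$ and $\hat c'D_t\Lambda$ proportional. But their supports are disjoint for $t$ close to $1$, a contradiction.

Now let $\Lambda,\Lambda'$ be non-zero tail limits. Say that a node set $Y$ is *independent* for $\Lambda$ if no non-zero $c\in\mathbb R^Y$ has $\hat c=0$ on $\operatorname{supp}\Lambda$. For distinct $\xi_1,\dots,\xi_{|Y|}\in\operatorname{supp}\Lambda$, the determinant $\det[e^{it\xi_l\cdot y}]$ is analytic in $(t,Y)$ and is not identically zero at $t=1$. So we can choose a large set $Y=X\cup\{y\}$ such that:

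- $Y$ has the property in Lemma 5.6;
- $Y$ is independent for $D_t\Lambda$ and $D_t\Lambda'$, for $t=1$ and for almost every $t$;
- each set $X\setminus\{x\}$ is $\mathcal P_{s-1}$-unisolvent.

Consider a model of any tail limit for which $Y$ is independent. By (M1), the functions
$$
u_x=\frac{G_{X\setminus\{x\}}(x,\cdot)}{G_{X\setminus\{x\}}(x,x)},\qquad x\in X,
$$
are well defined. By (5.4), they are the same for all such models.

Each $u_x$ equals $1$ at $x$ and $0$ on the rest of $X$. It lies in $Ge+\mathcal Q$ for some $e\in\mathbb R^X$ with $e\perp\mathcal Q$. The minimiser $c^y$ for $Z=X$ annihilates all functions of this form, so it equals
$$
c=\delta_y-\sum_{x\in X}u_x(y)\delta_x .
$$
Thus $c$, too, is the same for all these models.

Choose $t$ so that $Y$ is independent for $D_t\Lambda$ and $D_t\Lambda'$, and $\hat c\ne0$ almost everywhere for both. Apply (5.4) to the two dilated models, with $Z=X$ and first argument $y$. By (M1) and Lemma 5.5, $\hat cD_t\Lambda$ is a positive multiple of $\hat cD_t\Lambda'$. Hence $\Lambda$ and $\Lambda'$ are proportional, and Lemma 5.4 concludes. ∎

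## 6. Interpolation in the non-unisolvent case

### 6.1. Classification

In this section $\kappa$ is radial and $d\ge2$. Regular variation then gives an ASE on every node set. However, Theorem 4.1 gives convergent interpolants only on $\mathcal P_p$-unisolvent sets. This restriction cannot be dropped in general.

The mean of $e^{i\xi\cdot x}$ over the sphere $|\xi|=u$ is $\Omega(u|x|)$, where
$$
\Omega(t)=\sum_{j\ge0}\frac{(-t^2)^j}{j!\,4^j(d/2)_j}.
$$
Put
$$
b_j=\frac{\int|\xi|^{2j}d\mu}{4^j(d/2)_j}\quad(j<\nu),\qquad q_j=\frac{b_j}{b_{j+1}}\quad(j+1<\nu).
$$
Thus $(-1)^jb_j/j!$ is the Taylor coefficient of $|x|^{2j}$ in $\kappa$.

**Theorem 6.1.** *Let $\kappa$ be radial and finitely smooth, with $d\ge2$. The interpolants converge at every point, for every node set, if and only if $\mu$ is regularly varying and, with $\nu$ its index and $p=\lfloor\nu\rfloor$, one of the following holds:*

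- *(a) $\nu<3$;*
- *(b) $\nu>3$ is not an integer, and $q_0,\dots,q_{p-1}$ is an arithmetic progression;*
- *(c) $\nu\ge3$ is an integer, $q_0,\dots,q_{p-2},0$ is an arithmetic progression, and $t^{2\nu}T(t)$ has a limit in $(0,\infty]$.*

*If $\mu$ is regularly varying and (a)–(c) all fail, then convergence fails for every set of at least $2p-1$ collinear nodes.*

**Example 6.2.** For the Matérn kernel, $q_j=4(\nu-1-j)$ and $T(t)\sim Ct^{-2\nu}$. Its interpolants therefore converge on every node set, for every $\nu>0$.

In dimension $2$ or $3$, the $C^6$ Wendland kernel is given by
$$
(1-t)_+^8(32t^3+25t^2+8t+1)=1-11t^2+66t^4-462t^6+1056t^7+\cdots,\qquad t=|x|.
$$
Its kernel matrices are analytic in $\varepsilon$ near $0$, so $\mu$ is regularly varying by Rellich's theorem and Theorem 5.1. The index is $7/2$, and $(q_0,q_1,q_2)=(\frac1{11},\frac1{12},\frac1{21})$. Its interpolants fail to converge on any five collinear nodes, although the eigenvectors converge there.

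### 6.2. Proof of Theorem 6.1

By Theorem 5.1, we may assume that $\mu$ is regularly varying. If $\nu$ is an integer, define $b_p=b_p(\varepsilon)=M(1/\varepsilon)/(4^p(d/2)_p)$. Write $h=-\varepsilon^2$ and $F_k(z)=\sum_{j\le k}b_jz^j/j!$. Then, for each $x$,
$$
\kappa(\varepsilon x)=F_p(h|x|^2)+T(1/\varepsilon)\big(\phi(x)+o(1)\big).\tag{6.1}
$$

To see this, put $u=|\varepsilon\xi|$. Subtract from $\Omega(u|x|)$ its terms with $j<\nu$ and, on $u\le1$, the term with $j=\nu$ if there is one. The integral of the remainder against $\mu$ is $\kappa(\varepsilon x)-F_p(h|x|^2)$. For $\nu>0$, (2.4) and (2.5) control small and large $u$, and $\phi(x)$ is the integral of the remainder against $2\nu u^{-2\nu-1}du$. By scaling, $\phi(x)=C|x|^{2\nu}$, with an added term $C'|x|^{2\nu}\log|x|$ for integer $\nu$. For $\nu=0$, the argument of Section 4.2 gives $\phi=1_{\{0\}}$.

The next lemma is proved in the appendix.

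**Lemma 6.3.** *Let $b_0,\dots,b_k>0$ and $q_j=b_j/b_{j+1}$. If $k\le2$, put $\tau=0$. If $k\ge3$, assume that $q_0,\dots,q_{k-2}$ has common difference $\rho$, and put*
$$
\tau=b_{k-1}-(q_{k-2}+\rho)\,b_k .
$$
*There is a polynomial $\chi$ of degree at most $k$, with $\chi(0)=1$, such that*
$$
\chi(h|y|^2)\,F_k(h|x-y|^2)\equiv\Pi(h,x,y)+\tau h^k\,\Gamma(x,y)\pmod{h^{k+1}},
$$
*where $\Pi$ is a polynomial of degree at most $k$ in $y$. For $k\ge3$,*
$$
\Gamma(x,y)=\sum_{l=1}^{k-1}\frac{\gamma_l}{l!}\,|y|^{2(k-l)}\big(|x|^2-2x\cdot y\big)^l ,
$$
*where the $\gamma_l$ do not depend on $b_k$, and $q_0\gamma_1+\rho\gamma_2\ne0$. When $b_k$ increases and the other $b_j$ are fixed, the coefficients of $\chi$ are $O(1+b_k)$.*

Suppose the lemma applies with some $k\le p$. For $c\in N_{k+1}$, put
$$
c^\varepsilon_y=\chi(h|y|^2)\,c_y,\qquad f_c^\varepsilon(x)=\sum_{y\in X}c_y^\varepsilon\,\kappa(\varepsilon(x-y)).
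$$
Since $b_p$ is constant or slowly varying, $c^\varepsilon\to c$. Insert (6.1), and note that $c$ annihilates $\Pi$. With the scales $a_j$ of Theorem 4.1, we obtain, pointwise in $x$,
$$
f_c^\varepsilon(x)=\tau h^k\,c(\Gamma(x,\cdot))+a_{k+1}\big(g_c(x)+o(1)\big),\tag{6.2}
$$
where $g_c$ is linear in $c$. For $k<p$, this uses that $\varepsilon^{2k+2}/a_{k+1}$ and $\varepsilon^{2k+2}b_{k+1}/a_{k+1}$ both converge. For $k=p$, it uses $\varepsilon^{2p+2}(1+b_p)^2=o(T(1/\varepsilon))$. For $c\in E_0$ we take $c^\varepsilon=c$, and $f_c^\varepsilon$ tends to a constant.

*Sufficiency.* Under (a) or (b), $\tau=0$ for all $k\le p$. Under (c), $\tau=0$ for $k<p$. For $k=p$ we then have $\tau=b_{p-1}$, and $\tau h^p/a_{p+1}$ converges. In all cases, for each $j\le p+1$ and $c\in E_j$, the function $f_c^\varepsilon/a_j$ has a pointwise limit $f_c$.

Let $e\in E_l$ with $l>j$. By symmetry, $e^\varepsilon(f_c^\varepsilon)=c^\varepsilon(f_e^\varepsilon)=O(a_l)$, so $e(f_c)=0$. For $c\ne0$, (4.1) gives
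$$
c(f_c)=\lim\,(c^\varepsilon)^{\mathsf T}K(\varepsilon)c^\varepsilon/a_j>0 .
$$
In a basis adapted to $\bigoplus E_j$, the matrix $[e(f_c)]$ is thus block triangular and invertible. So the span of the kernel translates has a pointwise convergent basis whose limit restricts to a basis of $\mathbb R^X$. The cardinal functions therefore converge.

*Necessity.* Suppose (a)–(c) all fail. We claim that Lemma 6.3 applies with some $k$, $3\le k\le p$, for which
$$
\eta(\varepsilon)=\tau\,\varepsilon^{2k}/a_{k+1}
$$
has no finite limit.

If the $q_j$ with $j+1<\nu$ are not in arithmetic progression, take the least $k$ for which $q_0,\dots,q_{k-1}$ is not. Then $\tau$ is a non-zero constant and $|\eta|\to\infty$.

Otherwise $\nu$ is an integer, and we take $k=p$. If $q_{p-2}+\rho=0$, then $\tau=b_{p-1}$, and the claim is the failure of the last condition in (c). If $q_{p-2}+\rho\ne0$, regular variation gives
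$$
\tau(\varepsilon/2)-\tau(\varepsilon)\sim C\varepsilon^{-2p}T(1/\varepsilon),\qquad C\ne0 .
$$
The right side is slowly varying. If $\eta$ had a finite limit, the left side would be of smaller order. This proves the claim.

Let $X$ consist of at least $2k-1$ nodes on the first coordinate axis, and suppose that the interpolants converge everywhere. Let $\mathcal R$ be the span of the limiting cardinal functions. It contains every pointwise limit, along any sequence $\varepsilon\to0$, of combinations of the kernel translates. No non-zero element of $\mathcal R$ vanishes on $X$.

Clearly $1\in\mathcal R$. Apply (6.2) with $0$ and $1$ in place of $k$, and with divided differences of orders $1$ and $2$. The first gives $x_1\in\mathcal R$. For the second, $\chi(z)=1-b_1z$, and the coefficient of $h^2$ in $\chi(h|y|^2)\kappa(\varepsilon(x-y))$ is $\frac12b_2|x-y|^4-b_1^2|y|^2|x-y|^2$. Hence $\mathcal R$ contains
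$$
(b_2-b_1^2)|x|^2+2b_2x_1^2=\frac{b_2}{q_0}\big(-\rho|x|^2+2q_0x_1^2\big).
$$

Now let $c$ be a divided difference of order $2k-2\ge k+1$. The function $\eta$ is either unbounded or has two distinct limit points. In both cases (6.2) gives $c(\Gamma(x,\cdot))\in\mathcal R$. Only the terms $l=1,2$ of $\Gamma$ have degree at least $2k-2$ in $y$. So this function is $\gamma_1|x|^2+2\gamma_2x_1^2$ plus an affine function of $x_1$.

Since $q_0\gamma_1+\rho\gamma_2\ne0$, the two quadratic forms are independent. Hence $|x|^2-x_1^2\in\mathcal R$. This function vanishes on $X$, a contradiction. ∎

## 7. Conclusion

For finitely smooth stationary kernels, limiting eigenvectors on almost every node set force the spectral measure to be regularly varying. For radial kernels in dimension at least two, regular variation is exactly what replaces analyticity in the theory of the ASE. Convergence of interpolants on all node sets is strictly stronger, and the Matérn family has this property at every smoothness.

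We have proved sufficiency only under (A1) and (A2), and only for admissible node sets. This leaves out, for example, tensor product kernels of integer smoothness and tensor product kernels on grids. We have also not classified the non-radial kernels whose interpolants converge on every node set.

## 8. Appendix

*Proof of Proposition 4.3.* Since $d\ge2$, the set of configurations of distinct nodes is connected. Where the Vandermonde matrices of degree at most $p$ have maximal rank, the entries of $S_j$ are quotients of real-analytic functions on this set. So is the discriminant of the positive eigenvalues of $S_j$. For each $j$, it suffices to find one such configuration where this discriminant is non-zero.

Let $j\le p$ and $E_j\ne0$. Then $X$ is $\mathcal P_{j-1}$-unisolvent, so $c^{\mathsf T}S_jc$ is a fixed positive definite form in the coefficients of $c^{[j]}$. Scale the $l$-th coordinate of all nodes by $t^{\zeta_l}$, with rationally independent $\zeta_l>0$. This preserves $E_j$ and multiplies the coefficient of $\xi^\alpha$ by $t^{\zeta\cdot\alpha}$. Choose an echelon basis of $E_j$, whose elements have distinct dominant monomials as $t\to0$. The eigenvalues then have distinct orders in $t$, so they are simple for small $t$.

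For $j=p+1$ we prove more. For any positive weights $w_x$ and almost every $X$, the form $\sum c_xc_y\phi(x-y)$ on $N_{p+1}$ has simple spectrum relative to $\sum c_x^2/w_x$. This is trivial if $\dim N_{p+1}\le1$. For larger $n$, let the last node tend to the previous one. Since $\phi$ is continuous, one eigenvalue tends to $0$. The others tend to those for $n-1$ nodes with the two weights added, which are positive and, by induction, simple for almost every choice of these nodes. The analyticity argument above completes the induction.

Lemma 3.2 now gives convergence of the eigenvectors. ∎

*Proof of Lemma 6.3.* Write $F=F_k$ and $z=h|y|^2$. Taylor's formula gives
$$
F(h|x-y|^2)=\sum_{l=0}^k\frac{h^l}{l!}\big(|x|^2-2x\cdot y\big)^lF^{(l)}(z).
$$
It therefore suffices to find polynomials $P_l$ of degree at most $(k-l)/2$ such that
$$
\chi F^{(l)}\equiv P_l+\tau\gamma_lz^{k-l}\pmod{z^{k-l+1}},\qquad\gamma_0=\gamma_k=0.\tag{8.1}
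$$
For $k=0$ take $\chi=1$, and for $k=1$ take $\chi=1-b_1z/b_0$.

Let $k\ge2$, with $\rho=q_1-q_0$ if $k=2$. We use the three-term recurrence behind the classical continued fraction for ratios of Bessel functions:
$$
P_k=b_k,\qquad P_{k-1}=b_{k-1},\qquad P_l=q_lP_{l+1}+\rho zP_{l+2}.
$$
The degrees are as required, and $P_l(0)=b_l$. Let $\chi$ be the Taylor polynomial of $P_0/F$ of degree $k$. Its coefficients are $O(1+b_k)$.

The coefficient of $z^i/i!$ in $F^{(l)}-q_lF^{(l+1)}-\rho zF^{(l+2)}$ is $b_{l+i}-(q_l+i\rho)b_{l+i+1}$. It vanishes for $l+i\le k-2$ and equals $\tau$ for $l+i=k-1$. Hence the differences $U_l=\chi F^{(l)}-P_l$ satisfy
$$
U_l-q_lU_{l+1}-\rho zU_{l+2}\equiv\frac{\tau z^{k-1-l}}{(k-1-l)!}\pmod{z^{k-l}},\qquad0\le l\le k-2.\tag{8.2}
$$
Also $U_0\equiv0\pmod{z^{k+1}}$ and $U_k(0)=0$.

Solve (8.2) for $U_{l+1}$. Induction on $i$, and for fixed $i$ on $l$, shows that $z^{\min(i,k-l)}$ divides $U_l$. So $z^{k-l}$ divides $U_l$. Comparing the coefficients of $z^{k-1-l}$ in (8.2) gives (8.1), with the $\gamma_l$ determined by
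$$
\gamma_k=0,\qquad q_l\gamma_{l+1}+\rho\gamma_{l+2}=-\frac1{(k-1-l)!}.
$$
For $k\ge3$ these equations do not involve $b_k$. The case $l=0$ gives $q_0\gamma_1+\rho\gamma_2\ne0$. ∎
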